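# Provably trainable GFlowNets with misspecified function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative Flow Network (GFN) with a fixed backward policy solves a soft Bellman equation, but this does not say when the solution can be learned. We answer this question assuming only that some function in the model class is within a constant factor of the true state flow. The answer is a combinatorial parameter of the class, which we call its spike number. Any total variation error $\delta$ can be reached by visiting a number of states that is polynomial in the horizon, $1/\delta$, the description length of the class and its spike number. Conversely, every algorithm needs a number of visits linear in the spike number. The upper bound requires no coverage, mixing or Bellman completeness, and the approximation error puts no floor on the sampling error. Given off-policy data that cover the target, the spike number disappears from the bound. For $d$ linear features that approximate the log-flow within $\varepsilon$, the optimal running time without data is $\exp(\tilde\Theta((\varepsilon^2d)^{1/3}))$ up to polynomial factors. The main guarantee extends to maximum entropy GFNs whose path counts are unknown.

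## 1 INTRODUCTION

Generative Flow Networks (GFNs; Bengio et al., 2021) build a discrete object step by step and are trained so that the finished object follows a given unnormalized distribution. Mohammadpour et al. (2024) showed that soft Q-learning, with a reward corrected by the number of paths to each object, yields the GFN of maximum entropy. Tiapkin et al. (2024) and Deleu et al. (2024) gave a similar reduction for any fixed backward policy. These results identify the function to be learned. They leave open the question on which the use of GFNs rests: if the model can roughly represent that function, can an accurate sampler be found without enumerating the states?

There are two obstacles. Small errors in the flow accumulate along a trajectory, and most of the target's mass may lie in states that training never reaches. Existing guarantees assume at least one of these away. Hu et al. (2026) analyze stochastic gradient training of GFNs under a coverage condition, and their bound retains a term proportional to the approximation error. Foster et al. (2025) handle exploration in polynomial time, for soft value functions that are exactly linear. Sinclair and Jerrum (1989) showed that a constant-factor approximation of the flow suffices for accurate sampling, an idea developed for language models by Rohatgi et al. (2025) and Golowich et al. (2026a,b). In that line of work the approximation is *given* to the algorithm.

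We assume only that such an approximation *exists* in a known class, and we determine the classes for which this is enough. Our contributions are the following:

1. We define the spike number of a function class and give a training algorithm whose cost is polynomial in it. The algorithm reaches arbitrarily small error under a fixed amount of misspecification (Theorem 1).
2. We prove a converse for every class (Theorem 2). The two bounds measure the spike number at tolerances that differ by a factor of three. For convex classes this changes it only polynomially.
3. We show that off-policy data covering the target remove the dependence on the spike number (Theorem 3). This applies to every finite class, including neural networks with finite-precision weights.
4. We obtain a guarantee for maximum entropy GFNs in which both the value function and the number of paths are learned (Corollary 1).
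5. We determine the cost of misspecification for linear features (Theorem 4), and show that the guarantee fails if the backward policy is left free (Proposition 2).

## 2 BACKGROUND AND NOTATION

We consider a finite directed acyclic graph whose states are partitioned into layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, together with a sink $\bot$. A state in $\mathcal S_t$ has between $1$ and $A$ outgoing edges. Each leads to $\mathcal S_{t+1}$ or to $\bot$ and carries a weight $w(s,s')>0$. Parallel edges are allowed and are counted separately in sums. Every acyclic deterministic Markov decision process (MDP) of horizon $H$ takes this form once the step count is added to the state.

Define
$$W(\bot)=1,\qquad W(s)=\sum_{s'}w(s,s')W(s'),\qquad V=\log W. \tag{1}$$
This is the soft Bellman equation with rewards $\log w$. For a trajectory $\tau$ from $s_0$ to $\bot$, let $w(\tau)$ be the product of its weights. The goal is to sample from $P(\tau)=w(\tau)/W(s_0)$. We write $\mu(s)$ for the probability under $P$ of passing through $s$. A sampler is *$\delta$-accurate* if its law is within total variation distance $\delta$ of $P$.

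The algorithm does not know the graph. It starts from $s_0$ and may *visit* any state it has seen, which reveals the outgoing edges, their weights and their endpoints. Our measure of cost is the number of visits. It counts intermediate states as well as evaluations of the target.

### 2.1 GENERATIVE FLOW NETWORKS AND SOFT Q-LEARNING

Let $\tilde p>0$ be an unnormalized target on the terminal states of an MDP, and let $p$ be its normalization. Let $n(s)$ be the number of paths from $s_0$ to $s$. Three choices of weights matter here.

- **A GFN with backward policy $q$.** Take $w(s,s')=q(s\mid s')$, and $w(x,\bot)=\tilde p(x)$ for terminal $x$. Then $W$ is the state flow and $P$ has terminal marginal $p$.
- **Generative soft Q-learning (GSQL).** Take $w(s,s')=1$ and $w(x,\bot)=\tilde p(x)/n(x)$. Then $P$ draws $x$ from $p$ and a uniform path to $x$. This is the maximum entropy GFN (Mohammadpour et al., 2024).
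- **The inverted MDP.** Start at $x$, follow edges backward, join $s_0$ to $\bot$, and give every edge weight one. Then $W=n$.

### 2.2 FUNCTION APPROXIMATION

Every state in layers $1,\dots,H$ carries a feature $\phi(s)\in\mathcal Z$ and a baseline $b(s)\in\mathbb R$, both revealed when the state is seen. The baseline may be zero, a partial energy, or the output of a pretrained model. Fix a nonempty class $\mathcal F$ of functions from $\mathcal Z$ to $\mathbb R$. A choice of $f_1,\dots,f_H\in\mathcal F$ defines a *hypothesis*
$$h(s)=b(s)+f_t(\phi(s))\quad(s\in\mathcal S_t,\ t\ge1),\qquad h(\bot)=0,\qquad h(s_0)=\log\sum_{s'}w(s_0,s')e^{h(s')}.$$

**Definition 1.** An instance is *$\varepsilon$-realizable* if some hypothesis $h^*$ satisfies $|h^*(s)-V(s)|\le\varepsilon$ at every state.

The condition at $s_0$ follows from the condition at its children. We think of $\varepsilon>0$ as a constant, so the flow is represented only within a factor $e^\varepsilon$.

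Even $h^*$ need not define a good policy. Take the uniform target on binary strings of length $H$, and let $h^*$ be $V$ plus $\varepsilon$ times the last bit. Its softmax policy picks each bit with bias $e^\varepsilon/(1+e^\varepsilon)$, so the total variation error tends to one as $H$ grows (see also Rohatgi et al., 2025). Our samplers therefore use the learned flow to guide a population of particles.

We access the class through an online learner. Add a formal state $\top$ in layer $-1$, place $\bot$ in layer $H+1$, and let every hypothesis vanish at both. The learner holds a *guess* $g$, a function on states with $g(\top)=g(\bot)=0$ that need not be a hypothesis. Write $\Delta=h^*-g$.

**Definition 2.** A *correction* is a pair $(s,s')$ with $s$ in an earlier layer than $s'$. It is *valid* if $\Delta(s)-\Delta(s')>\varepsilon/3$. The learner updates its guess after each correction. It has *mistake bound* $M\ge1$ if, for every $h^*$, a sequence of corrections that are all valid has length at most $M$.

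Thus $(s,\bot)$ says that the guess is too low at $s$, and $(\top,s)$ says that it is too high. A general correction only compares the errors at two states.

**Lemma 1.**

(a) For finite $\mathcal F$, there is a learner that receives at most $H(H+2)\log|\mathcal F|$ valid corrections.

(b) Let $\mathcal Z$ be the unit ball of $\mathbb R^d$ and $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|\le B\}$. There is a polynomial-time learner with $M=O(d^2H^2\log(2+BH/\varepsilon))$.

Part (a) modifies the halving algorithm (Littlestone, 1988). A comparison between two states need not eliminate any sizable fraction of the hypotheses when the guess is their median. We use a quantile that decreases with the layer. All proofs are in the appendix.

## 3 FROM APPROXIMATE REALIZABILITY TO ACCURATE SAMPLES

Sampling is hard if one of $k$ states can hold half of the mass without this being visible at the other states. The following definition measures how large $k$ can be.

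**Definition 3.** An *$\varepsilon$-spike family* of size $k$ consists of $z_1,\dots,z_k\in\mathcal Z$, $c_1,\dots,c_k\in\mathbb R$ and $f_1,\dots,f_k\in\mathcal F$, with repetitions allowed, such that
$$|f_i(z_j)-c_j|\le\varepsilon\quad(j\ne i),\qquad f_i(z_i)\ge c_i+\log k .$$
The *spike number* $\nu(\varepsilon)$ is the supremum of the sizes of such families.

Subfamilies of spike families are spike families. Taking all $f_i$ equal to one function $f$ and $c_j=f(z_j)-\varepsilon$ shows that
$$e^\varepsilon<\nu(\varepsilon)+1. \tag{2}$$
The definition is a variant of the star number (Hanneke and Yang, 2015; Foster et al., 2021). It counts only upward deviations, and it ties their height to the size of the family.

Our main result is that spike families are the only obstacle to training, at any horizon.

**Theorem 1.** Let $\varepsilon>0$ and $0<\delta\le1/2$. Suppose that $\mathcal F$ has a learner with mistake bound $M$ and that $\nu(3\varepsilon)$ is finite. On every $\varepsilon$-realizable instance, with probability at least $1-\delta$, Algorithm 1 returns a $\delta$-accurate sampler and an estimate of $W(s_0)$ within a factor $e^{\delta}$. The number of visits in training, and the expected number of visits per sample when training succeeds, are at most
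$$\operatorname{poly}\big(\nu(3\varepsilon),\,M,\,H,\,\log A,\,1/\varepsilon,\,1/\delta\big).$$

**Theorem 2.** Let $k\le\nu(\varepsilon)$ be a positive integer. Consider an algorithm that makes at most $Q$ visits and outputs one $1/4$-accurate sample.

(a) If it succeeds on all $\varepsilon$-realizable instances with $H=1$ and $A=k$, then $Q\ge k/4-1$.

(b) Suppose that $\mathcal F$ is convex and that $D\ge1$ is an integer with $2^D\le\sqrt k-1$. If the algorithm succeeds on all $\varepsilon$-realizable binary trees of depth $D$, then $Q\ge2^D/4-1$.

Moreover, $\nu(3\varepsilon)\le(\nu(\varepsilon)+1)^9$ for every convex class.

The hard instances are trees, so the lower bounds hold for every backward policy. For constant $\varepsilon$ and a polynomial mistake bound, training with polynomially many visits is therefore possible if $\nu(3\varepsilon)$ is polynomial, and only if $\nu(\varepsilon)$ is polynomial. For convex classes these two conditions are equivalent.

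### 3.1 A branching sampler

Fix a guess $g$ and set
$$\lambda(s,s')=w(s,s')e^{g(s')-g(s)},\qquad r(s)=e^{V(s)-g(s)}.$$
The algorithm knows $\lambda$ but not $r$. By (1),
$$\sum_{s'}\lambda(s,s')r(s')=r(s),\qquad r(\bot)=1. \tag{3}$$

A particle at $s$ produces an independent $\operatorname{Poisson}(\lambda(s,s'))$ number of offspring along each outgoing edge. Particles at $\bot$ produce none. A *forest* $\Gamma$ from $s$ consists of $N$ particles at $s$ and all their descendants. When $N=1$ we call it a *tree*. Let $|\Gamma|$ be the number of particles and $Y$ the number of particles at $\bot$. Then $\mathbb E[Y/N]=r(s)$, so a forest estimates the error of the guess at its starting state. Branching populations have long been used for search and sampling (Aldous and Vazirani, 1994; Golowich et al., 2026a).

The procedure $\mathrm{Sample}(g,N,T)$ repeats the following attempt until it returns. Grow a forest from $s_0$, and abandon it if $|\Gamma|>T$. Otherwise draw $i$ uniformly from $\{1,\dots,T\}$. If $i\le Y$, return the trajectory followed by the ancestors of the $i$-th particle at $\bot$.

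**Lemma 2.** Let $\alpha=\mathbb E[Y\mathbf 1\{|\Gamma|\le T\}]/(Nr(s_0))$ for a forest from $s_0$. If $\alpha>0$, then $\mathrm{Sample}(g,N,T)$ is $(1-\alpha)$-accurate and makes at most $T^2/(\alpha Nr(s_0))$ visits in expectation.

A poor guess can make a forest too large to simulate. This failure tells the learner something. Given an integer $L$, say that a forest from $s$ *explodes* if $|\Gamma|>NL$. In that case choose one of its first $NL$ particles in breadth-first order uniformly at random, and let $s'$ be its state. We call $(s,s')$ the correction of the forest.

**Lemma 3.** On an $\varepsilon$-realizable instance, for every guess, the probability that a forest explodes and does not give a valid correction is at most $(H+2)e^{3\varepsilon}/L$.

A forest can also miss mass that lies behind a state whose flow is underestimated. Given $K\ge1$, call a state *safe* if all its children have $r\le K$. Call a forest safe if all its particles outside $\bot$ are at safe states.

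**Lemma 4.** For $\xi>0$, the probability that a forest from $s$ is safe and has $|\sqrt{Y/N}-\sqrt{r(s)}|>\xi$ is at most $(H+2)K/(N\xi^2)$.

Lemma 4 needs no lower bound on $r$. This is why only upward spikes enter Definition 3.

### 3.2 The training algorithm

To trust a forest, we must rule out underestimation at the children of all the states it visits. Starting a new forest at each of them would take exponential time. We start forests only at a small subset.

Write $\nu=\nu(3\varepsilon)$; any upper bound can be used in its place. Within one layer, say that a set $\mathcal C$ *guards* a state $s$ if, for every $f\in\mathcal F$, the function $h=b+f\circ\phi$ satisfies
$$|h-g|\le3\varepsilon\ \text{ on }\mathcal C\quad\Longrightarrow\quad h(s)-g(s)<\log(\nu+1).$$
This can be checked without any visits.

**Lemma 5.** Every nonempty set $\mathcal P$ of states in one layer has a subset of size at most $4\nu(1+\log_2|\mathcal P|)$ that guards all of $\mathcal P$. It can be found with an expected number of guard checks polynomial in $|\mathcal P|$.

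We call this subset a *core*, and take the core of the empty set to be empty. The proof is the leave-one-out argument of Kane et al. (2017).

**Algorithm 1.** The parameters $m,N,L$ are set in Appendix B. Run at most $M+1$ rounds, each with the learner's current guess $g$:

1. Start $m$ forests at $s_0$.
2. For $t=0,\dots,H$:
   - Visit the states of all particles in $\mathcal S_t$, in all forests, and generate their offspring.
   - If a forest has exploded, give its correction to the learner and end the round.
   - Let $\mathcal P_{t+1}$ contain all children of the visited states other than $\bot$, whether or not they received a particle. Start one new forest at each state of a core $\mathcal C_{t+1}$ of $\mathcal P_{t+1}$.
3. A forest *passes* if $Y>0$ and $|\log(Y/N)|\le5\varepsilon/3$. If all forests pass, return $\mathrm{Sample}(g,N,NL)$ and the estimate $e^{g(s_0)}Y/N$ from the first forest.
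4. Otherwise take a failing forest whose starting state $s$ lies in the deepest layer. Give the learner $(s,\bot)$ if $Y>N$, and $(\top,s)$ if $Y<N$.

All forests share one core per layer, so their number grows additively with the depth. They are generated forward and verified backward: if the forests started in later layers pass, then the earlier ones are safe. Each estimate is computed from actual weights and not from a fitted value at the next layer, so approximation errors do not compound.

Testing a consensus guess on a small certificate goes back to Hegedüs (1995). Core sets are standard in planning with a simulator (Yin et al., 2022; Foster et al., 2025), where they are extended whenever an uncertain state appears. That approach is naturally controlled by the eluder dimension (Russo and Van Roy, 2013). Fixing the guess for a whole round lets us choose each core after seeing every state it must guard, which is what brings the bound down to the spike number.

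### 3.3 Training from off-policy data

Expressive classes have large spike numbers, and Theorem 2 shows that some outside information is then necessary. GFNs often have such information in the form of a dataset. The next proposition holds for every guess and needs no realizability.

**Proposition 1.** Let $N=1$ and $T=(H+1)L+1$, and let $\Gamma_s$ be a tree from $s$. The quantity $\alpha$ of Lemma 2 satisfies
$$1-\alpha\le\sum_{s\ne\bot}\mu(s)\,\Pr(|\Gamma_s|>L).$$

The sampling error is thus controlled by the probability of explosion from states that are typical for the target. No balance condition has to hold. Lemma 3 turns each explosion into progress for the learner, which gives the following result.

**Theorem 3.** Let $0<\delta\le1/2$, and let $\mathcal F$ be any class with mistake bound $M$. Suppose that the instance is $\varepsilon$-realizable, and that we can draw independent states from an unknown distribution $\rho$ with $\mu(s)\le C\rho(s)$ for all $s\ne\bot$. There is an algorithm that, given $C$, uses
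$$O\!\left(\frac{CM}{\delta}\log\frac M\delta\right)$$
draws and returns a $\delta$-accurate sampler with probability at least $1-\delta$. The number of visits in training, and the expected number per sample when training succeeds, are at most $\operatorname{poly}(C,M,H,e^\varepsilon,1/\delta)$.

For a GFN with a known backward policy, data on terminal states suffice. Suppose that they follow a law $\rho_0$ with $p\le C_0\rho_0$. Draw a backward trajectory from a data point and take a uniformly random state on it. The resulting distribution satisfies the assumption with $C=(H+1)C_0$. For a finite class, the number of draws does not depend on $\varepsilon$.

### 3.4 Maximum entropy GFNs

The GSQL weights involve $n$, which is generally unknown. Mohammadpour et al. (2024) propose learning $\log n$ as the soft value function of the inverted MDP. Theorem 1 gives this proposal a guarantee.

**Corollary 1.** Consider an acyclic deterministic MDP of horizon $H$ in which every state is reachable and has at most $A$ incoming and $A$ outgoing edges. Suppose that the GSQL instance is $\varepsilon$-realizable, and that so is the inverted MDP from every terminal state. Then a trajectory whose law is within total variation distance $\delta$ of the maximum entropy GFN can be drawn with
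$$\operatorname{poly}\big(\nu(4\varepsilon),\,M,\,H,\,\log A,\,1/\varepsilon,\,1/\delta\big)$$
visits to the MDP and its inverse, without knowing $n$.

## 4 EXAMPLES

### 4.1 Simple classes

In a spike family with $\log k>\varepsilon$, we have $f_i(z_i)>f_j(z_i)$ for all $j\ne i$. Hence the $z_i$ are distinct, and no $f_i$ dominates another pointwise.

For state aggregation, where $\mathcal Z$ is finite, this gives $\nu(\varepsilon)\le\max(|\mathcal Z|,e^\varepsilon)$. For a pointwise ordered class it gives $\nu(\varepsilon)\le e^\varepsilon$. In particular, Theorem 1 is polylogarithmic in the size of a finite class of thresholds, although the eluder dimension of that class is linear in its size.

In the other direction, a single ReLU unit on $\{0,1\}^D$ can represent any positive multiple of the indicator of a point. Such a class has $\nu(\varepsilon)\ge2^D$. For neural networks, Theorem 3 is therefore the relevant guarantee.

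### 4.2 Linear features

**Theorem 4.** Let $\mathcal F$ be the linear class of Lemma 1(b), and let $0<\varepsilon\le1$.

(a) Algorithm 1 can be implemented with an expected number of arithmetic operations and linear programs at most
$$\operatorname{poly}\big(d,H,A,\log(2+B),1/\varepsilon,1/\delta\big)\cdot\exp\!\Big(O\big((\varepsilon^2d\log2d)^{1/3}\big)\Big).$$
The sizes of the linear programs obey the same bound.

(b) If $\varepsilon^2d$ is sufficiently large and $H,B\ge(\varepsilon^2d)^{1/3}$, then drawing a $1/4$-accurate sample requires $\exp(\Omega((\varepsilon^2d)^{1/3}))$ visits in the worst case, even with $A=2$.

Training thus takes polynomial time when $\varepsilon=O(\log d/\sqrt d)$, whatever the horizon. The scale $\varepsilon\sqrt d$ is familiar from misspecified bandits and reinforcement learning, where it limits the accuracy that can be reached efficiently (Du et al., 2020; Lattimore et al., 2020). Here it enters only the cost, and the dependence on the accuracy stays polynomial. With covering data, Theorem 3 gives polynomial time even for constant $\varepsilon$.

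### 4.3 Free backward policies

So far the backward policy has been specified in advance, either explicitly or by maximum entropy. It is not enough that *some* backward policy has a simple flow.

**Proposition 2.** For every $D\ge1$ and $0<\varepsilon\le1$, there is an MDP with horizon $D+2$ and at most two actions per state, together with a family of targets, such that the following holds. For each target, some backward policy makes the GFN $\varepsilon$-realizable by the linear class with $d=D+1$ and $B=\operatorname{poly}(D,\log(2/\varepsilon))$. Yet an algorithm that is not given this backward policy needs at least $2^D/4-1$ visits to sample every target within total variation distance $1/4$.

For $\varepsilon=d^{-1/2}$, the same instances take polynomial time once the backward policy is given. This is a further reason to select a unique flow. Brunswic (2026) studies a different benefit of a fixed backward policy, its effect on training dynamics.

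## 5 CONCLUSION

We showed that a constant-factor approximation of the flow does not have to be supplied to the sampler. Its existence in a class of small description length is enough, unless the class can hide most of the mass at one of many states. Data that cover the target remove even this exception.

Using a sampler to improve the weights that guide it is an old idea. It underlies the permanent algorithm of Jerrum et al. (2004) and the learning of twists for sequential Monte Carlo (Heng et al., 2020; Zhao et al., 2024). Our results say for which function classes a scheme of this kind can be made to work.

The results have limits. The approximation must hold at every state. The output is a particle sampler and not a single forward pass. For general classes we bound visits and not running time, since the learner and the guard checks may be expensive. We have not optimized the polynomials. Finally, the analysis uses the linearity of (1), so unlike that of Foster et al. (2025) it does not cover stochastic transitions.

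## A PROOFS FOR SECTION 2

**Proof of Lemma 1.** (a) Keep a set of tuples $(f_1,\dots,f_H)$, initially $\mathcal F^H$, and let $h$ be the hypothesis of a uniformly random tuple in the set. Put $u_t=(H+1-t)/(H+2)$. For $s$ in layer $t$, let $g(s)$ be a $u_t$-quantile of $h(s)$, so that
$$\Pr(h(s)\le g(s))\ge u_t,\qquad\Pr(h(s)\ge g(s))\ge1-u_t.$$
Both inequalities also hold at $\top$ and $\bot$, where $h=g=0$.

On a correction $(s,s')$ with layers $t<t'$, delete every tuple with $h(s)\le g(s)$ and $h(s')\ge g(s')$. This removes a fraction at least $u_t+(1-u_{t'})-1\ge1/(H+2)$. A valid correction does not remove $h^*$, since it excludes $\Delta(s)\le0\le\Delta(s')$. After $j$ valid corrections we therefore have $1\le|\mathcal F|^He^{-j/(H+2)}$.

(b) Set $b(\top)=b(\bot)=0$ and $b(s_0)=\log\sum_{s'}w(s_0,s')e^{b(s')}$, and let $\phi(s_0)$ be a unit vector. Every hypothesis has $|h(s_0)-b(s_0)|\le B$. Let $d'=d(H+1)$. Let $\Phi(s)\in\mathbb R^{d'}$ contain $\phi(s)$ in the block of its layer and zeros elsewhere, with $\Phi(\top)=\Phi(\bot)=0$. Then $h^*=b+\langle\theta^*,\Phi\rangle$ for some $\theta^*$ with $\|\theta^*\|\le B\sqrt{H+1}$.

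Run the ellipsoid method from the ball of radius $B\sqrt{H+1}+\varepsilon/6$, guessing $g=b+\langle\hat\theta,\Phi\rangle$ for the current center $\hat\theta$. On a correction, keep the halfspace $\{\theta:\langle\theta-\hat\theta,\Phi(s)-\Phi(s')\rangle\ge0\}$. Since $\|\Phi(s)-\Phi(s')\|\le2$, a valid correction keeps the ball of radius $\varepsilon/6$ around $\theta^*$. Each central cut multiplies the volume by at most $e^{-1/(2d'+2)}$ (Grötschel et al., 1988). Hence there are at most $2d'(d'+1)\log(1+6B\sqrt{H+1}/\varepsilon)$ valid corrections. ∎

## B PROOFS FOR SECTION 3

For a particle $v$, write $r(v)$ for the value of $r$ at its state. By (3), the expected sum of $r$ over one generation of a forest does not increase from one generation to the next. There are at most $H+2$ generations, so a forest from $s$ satisfies
$$\mathbb E\sum_{v\in\Gamma}r(v)\le(H+2)Nr(s). \tag{4}$$
On an $\varepsilon$-realizable instance we also have $|\Delta-\log r|\le\varepsilon$ at every state.

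**Proof of Lemma 2.** Let $Y_\tau$ count the particles at $\bot$ whose ancestors follow $\tau$. The product of the rates along $\tau$ telescopes, so
$$\mathbb EY_\tau=Nw(\tau)e^{-g(s_0)}=Nr(s_0)P(\tau). \tag{5}$$
One attempt returns $\tau$ with probability $\mathbb E[Y_\tau\mathbf 1\{|\Gamma|\le T\}]/T$. It returns some trajectory with probability $\alpha Nr(s_0)/T$, and it makes at most $T$ visits. This gives the bound on the cost. It also shows that the output law $\hat P$ satisfies $\hat P\le P/\alpha$. Hence $\sum_\tau(\hat P(\tau)-P(\tau))_+\le\sum_\tau(1-\alpha)\hat P(\tau)=1-\alpha$. ∎

**Proof of Lemma 3.** The chosen particle is uniform among $NL$ particles of $\Gamma$. By (4),
$$\mathbb E\big[r(s')\mathbf 1\{|\Gamma|>NL\}\big]\le(H+2)r(s)/L.$$
By Markov's inequality, the probability of an explosion with $r(s')\ge e^{-3\varepsilon}r(s)$ is at most $(H+2)e^{3\varepsilon}/L$. In any other explosion $s'\ne s$, so $s'$ lies in a later layer than $s$. Moreover,
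$$\Delta(s)-\Delta(s')\ge\log r(s)-\log r(s')-2\varepsilon>\varepsilon,$$
so the correction is valid. ∎

**Proof of Lemma 4.** For a particle $v$ outside $\bot$, let
$$X_v=\sum_{u\text{ offspring of }v}r(u)-r(v).$$
The sum of all the $X_v$ telescopes to $Y-Nr(s)$. Let $X$ be the sum restricted to particles at safe states.

Conditionally on the forest up to a given generation, the variables $X_v$ of that generation are independent, and they have mean zero by (3). If $v$ is at a safe state $y$, the conditional variance of $X_v$ is
$$\sum_{s'}\lambda(y,s')r(s')^2\le Kr(y).$$
Orthogonality of martingale increments and (4) give $\mathbb EX^2\le K(H+2)Nr(s)$. By Chebyshev's inequality, $|X|\le\xi N\sqrt{r(s)}$ except with probability $(H+2)K/(N\xi^2)$.

If this bound holds and the forest is safe, then $X=Y-Nr(s)$, and
$$\big|\sqrt{Y/N}-\sqrt{r(s)}\big|\le\frac{|Y/N-r(s)|}{\sqrt{r(s)}}\le\xi.\qquad∎$$

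**Proof of Lemma 5.** Enlarging a set preserves the states it guards. By (2), $3\varepsilon<\log(\nu+1)$, so a set guards its own elements.

In any set $\mathcal D$ of states of the layer, at most $\nu$ elements $s$ are not guarded by $\mathcal D\setminus\{s\}$. Indeed, suppose that $s_1,\dots,s_{\nu+1}$ were such elements, with witnesses $f_1,\dots,f_{\nu+1}$. Together with $z_i=\phi(s_i)$ and $c_i=g(s_i)-b(s_i)$, they would form a $3\varepsilon$-spike family of size $\nu+1$.

Start with $\mathcal C=\varnothing$, and let $\mathcal U$ be the set of states of $\mathcal P$ that $\mathcal C$ does not guard. If $|\mathcal U|\le4\nu$, add $\mathcal U$ to $\mathcal C$ and stop. Otherwise draw a uniform subset $\mathcal C'\subset\mathcal U$ of size $4\nu$.

Let $s$ be uniform in $\mathcal U\setminus\mathcal C'$. Given $\mathcal D=\mathcal C'\cup\{s\}$, the state $s$ is uniform in $\mathcal D$. So $\mathcal C'$ fails to guard $s$ with probability at most $\nu/(4\nu+1)<1/4$. By Markov's inequality, with probability at least $1/2$ the set $\mathcal C'$ leaves at most half of $\mathcal U$ unguarded. Redraw until this happens, add $\mathcal C'$ to $\mathcal C$, and repeat. At most $1+\log_2|\mathcal P|$ sets are added, each of size at most $4\nu$. ∎

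**Proof of Theorem 1.**

*Parameters.* Put
$$K=e^\varepsilon(\nu+1),\qquad\kappa=\min(\varepsilon/3,\delta/2),\qquad\xi=\kappa e^{-\varepsilon}/4.$$
For an integer $J$, set
$$\eta=\frac{\delta}{3J(M+1)},\quad m=\Big\lceil\frac2\delta\log\frac1\eta\Big\rceil,\quad L=\Big\lceil\frac{(H+2)e^{3\varepsilon}}\eta\Big\rceil,\quad N=\Big\lceil\frac{(H+2)K}{\eta\xi^2}\Big\rceil.$$
Choose the least $J$ such that
$$J\ge m+4\nu H\big(1+\log_2(AJNL)\big). \tag{6}$$
By (2), $e^{3\varepsilon}<\nu+1$. The right side of (6) is therefore at most $\log(2J)$ times a polynomial in the quantities listed in the theorem. So $J$, $m$, $L$ and $N$ are all polynomial in those quantities.

If at most $J$ forests have been started and none has exploded, the next set $\mathcal P_t$ has at most $AJNL$ states. Lemma 5, inequality (6) and induction on the layer then show that a round starts at most $J$ forests. Training makes at most $(M+1)JNL$ visits.

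*Bad events.* For the analysis, grow every started forest to completion, even if its round ends early. Conditionally on the history when it is started, each forest has the law described in Section 3.1. Call a forest from $s$ *precise* if $|\sqrt{Y/N}-\sqrt{r(s)}|\le\xi$. For a forest from $s_0$, let $G$ be the event
$$|\Gamma|\le NL\quad\text{and}\quad Y\ge(1-\delta/2)Nr(s_0).$$
There are three kinds of bad events:

1. A forest explodes and does not give a valid correction.
2. A forest is safe but not precise.
3. The guess of a round has $\Pr(G)<1-\delta/2$, but all $m$ forests from $s_0$ satisfy $G$.

The first two have probability at most $\eta$ per forest, by Lemmas 3 and 4. The $m$ forests from $s_0$ are independent given the guess, so the third has probability at most $(1-\delta/2)^m\le\eta$ per round. The total probability is at most $(M+1)(2J+1)\eta\le\delta$. Assume from now on that no bad event occurs.

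*Precise forests.* Consider a precise forest from $s$ and put $y=Y/N$. If $y\ge e^{-5\varepsilon/3}$, then $\xi\le\kappa\sqrt y/4$, and so
$$|\log r(s)-\log y|\le2\,|\log(1-\kappa/4)|\le\kappa. \tag{7}$$
If $y<e^{-5\varepsilon/3}$, then $\sqrt{r(s)}<e^{-5\varepsilon/6}(1+\kappa/4)$, and so $\log r(s)<-5\varepsilon/3+\kappa$. Since $\kappa\le\varepsilon/3$ and $|\Delta-\log r|\le\varepsilon$, we obtain the following.

- If the forest passes, then $|\log r(s)|\le2\varepsilon$ and $|\Delta(s)|\le3\varepsilon$.
- If it fails with $Y>N$, then $\Delta(s)>\varepsilon/3$, so $(s,\bot)$ is valid.
- If it fails with $Y<N$, then $\Delta(s)<-\varepsilon/3$, so $(\top,s)$ is valid.

*Backward induction.* Consider a round with no explosion. We claim, for $t=H,\dots,0$, that if all forests started in layers after $t$ pass, then $r\le K$ on $\mathcal P_u$ for every $u>t$.

First note what this conclusion implies. A forest started in layer $t$ visits only states whose children lie in $\{\bot\}\cup\bigcup_{u>t}\mathcal P_u$. It is therefore safe, and hence precise.

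For $t=H$ the claim is empty. Suppose that it holds for some $t\ge1$, and that all forests started in layers $t,\dots,H$ pass. The forests started at $\mathcal C_t$ are then precise and pass, so $|h^*-g|\le3\varepsilon$ on $\mathcal C_t$. Since $\mathcal C_t$ guards $\mathcal P_t$, every $s\in\mathcal P_t$ has
$$\log r(s)\le\Delta(s)+\varepsilon<\log(\nu+1)+\varepsilon=\log K.$$
This proves the claim for $t-1$.

*Termination and accuracy.* By the claim, the forest selected in step 4 is precise, so its correction is valid. Corrections from explosions are also valid. There can be at most $M$ valid corrections, so the algorithm returns within $M+1$ rounds.

In the last round all forests pass, and the claim shows that the $m$ forests from $s_0$ are precise. By (7), each satisfies $G$, and the returned estimate is within a factor $e^\kappa$ of $e^{g(s_0)}r(s_0)=W(s_0)$. Since the third bad event did not occur, $\Pr(G)\ge1-\delta/2$. With $T=NL$ this gives $\alpha\ge(1-\delta/2)^2\ge1-\delta$. We also have $r(s_0)\ge e^{-2\varepsilon}$. By Lemma 2, the sampler is $\delta$-accurate and makes at most $2e^{2\varepsilon}NL^2$ visits per sample in expectation. ∎

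The lower bounds use the following standard observation.

**Lemma 6.** Consider $k$ instances and a reference instance with the same initial information. Suppose that instance $i$ answers visits as the reference does outside a set $\mathcal X_i$, and that these sets are disjoint. Suppose also that its target gives probability at least $1/2$ to a terminal state $x_i\in\mathcal X_i$. An algorithm that makes at most $Q$ visits and samples each of the $k$ targets within total variation distance $1/4$ has $Q\ge k/4-1$.

*Proof.* Run the algorithm on the reference instance for at most $Q$ visits. Let $E_i$ be the event that it visits $\mathcal X_i$ or outputs $x_i$. At most $Q+1$ of these events occur. With the same random bits, the run on instance $i$ can output $x_i$ only if $E_i$ occurs. Accuracy then forces $\Pr(E_i)\ge1/4$ for every $i$, so $k/4\le Q+1$. ∎

**Proof of Theorem 2.** Take an $\varepsilon$-spike family of size $k$.

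(a) Join $s_0$ to terminal states $x_1,\dots,x_k$ by edges of weight one, and set $\phi(x_j)=z_j$ and $b(x_j)=-c_j$. In instance $i$, let $\tilde p(x_i)=e^{f_i(z_i)-c_i}\ge k$ and $\tilde p(x_j)=1$ for $j\ne i$. The function $f_i$ shows that this instance is $\varepsilon$-realizable. Apply Lemma 6 with $\mathcal X_i=\{x_i\}$ and the reference target $\tilde p\equiv1$.

(b) Take the complete binary tree of depth $D$ with unit edge weights. The target is $1+2^D$ at one hidden leaf and $1$ at the other leaves. A state $s$ in layer $t$ then has
$$V(s)=(D-t)\log2+\log(1+2^t)\,\mathbf 1\{s\text{ is on the path to the hidden leaf}\}.$$
Give the $j$-th state of layer $t$ the feature $z_j$ and the baseline $(D-t)\log2-f_k(z_j)$. All indices used satisfy $j\le2^D<k$.

Suppose that the path passes through the $i$-th state of layer $t$. For $\beta\in[0,1/2]$, the function $f_k+\beta(f_i-f_k)$ lies in $\mathcal F$. Its error at the other states of the layer is at most $2\varepsilon\beta\le\varepsilon$. At the $i$-th state we need $\beta(f_i-f_k)(z_i)$ to be within $\varepsilon$ of $\log(1+2^t)$, which lies in $[0,\frac12\log k]$. If $\log k\le\varepsilon$, then $\beta=0$ works. Otherwise $(f_i-f_k)(z_i)\ge\log k-\varepsilon>0$, so every value in $[0,\frac12(\log k-\varepsilon)]$ is attained, and some $\beta$ works.

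All $2^D$ instances are thus $\varepsilon$-realizable. Lemma 6 applies with $\mathcal X_i$ consisting of the hidden leaf.

For the last statement, take a $3\varepsilon$-spike family of size $k\ge2$. For $i,j<k$, put $f_i'=f_k+(f_i-f_k)/6$ and $c_j'=f_k(z_j)$. Then
$$|f'_i(z_j)-c'_j|\le\varepsilon\quad(j\ne i),\qquad f'_i(z_i)-c'_i\ge(\log k-3\varepsilon)/6.$$
This gives an $\varepsilon$-spike family of every size up to $\min(k-1,k^{1/6}e^{-\varepsilon/2})$. Hence either $k\le\nu(\varepsilon)+1$ or $k<(\nu(\varepsilon)+1)^6e^{3\varepsilon}$. By (2), both cases give $k\le(\nu(\varepsilon)+1)^9$. ∎

**Proof of Proposition 1.** We use a spine decomposition (Lyons et al., 1995), which takes a simple form for Poisson offspring. Let $\tau=(y_0,\dots,y_j,\bot)$ be a path, and let $\Gamma$ be a tree from $y_0$. We claim that, for every function $\psi\ge0$,
$$\mathbb E[Y_\tau\psi(|\Gamma|)]=\mathbb E[Y_\tau]\;\mathbb E\,\psi\Big(1+\sum_{i=0}^j|\Gamma_{y_i}|\Big), \tag{8}$$
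where the trees on the right are independent.

The subtrees attached along the first edge of $\tau$ are independent copies of a tree $\Gamma'$ from the second state of $\tau$. Their number $X$ is Poisson with some mean $\lambda$, so $x\Pr(X=x)=\lambda\Pr(X=x-1)$. Single out the subtree that contains the counted particle. By this identity, doing so contributes a factor $\lambda$ and leaves the rest of $\Gamma$ distributed as an independent tree from $y_0$. That is,
$$\mathbb E[Y_\tau\psi(|\Gamma|)]=\lambda\,\mathbb E\big[Y'_{\tau'}\,\psi(|\Gamma_{y_0}|+|\Gamma'|)\big],$$
where $\tau'$ is $\tau$ without its first edge and $Y'_{\tau'}$ is the corresponding count in $\Gamma'$. Iterating along $\tau$ proves (8), because a tree from $\bot$ has size one.

Take $\psi(x)=\mathbf 1\{x>T\}$. There are at most $H+1$ trees on the right of (8), so $\psi$ vanishes unless one of them has size greater than $L$. Summing over trajectories and using (5),
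$$1-\alpha\le\sum_\tau P(\tau)\sum_{s\in\tau,\ s\ne\bot}\Pr(|\Gamma_s|>L)=\sum_{s\ne\bot}\mu(s)\Pr(|\Gamma_s|>L).\qquad∎$$

**Proof of Theorem 3.** Take $N=1$ and
$$\eta=\frac\delta{3(M+1)},\qquad m=\Big\lceil\frac C\delta\log\frac1\eta\Big\rceil,\qquad L=\Big\lceil\frac{m(H+2)e^{3\varepsilon}}\eta\Big\rceil,$$
$$T=(H+1)L+1,\qquad\zeta=e^{-2\varepsilon}/8,\qquad m'=\Big\lceil\frac{T^2}{\eta\zeta^2}\Big\rceil.$$
Run at most $M+1$ rounds of the following form.

1. Draw $m$ fresh states from $\rho$ and grow a tree from each. If a tree explodes, give its correction to the learner and end the round.
2. Grow $m'$ trees from $s_0$, stopping each if its size exceeds $T$. Let $\hat u$ be the average of $Y\mathbf 1\{|\Gamma|\le T\}$. If $\hat u<2\zeta$, give the learner $(\top,s_0)$. Otherwise return $\mathrm{Sample}(g,1,T)$.

In each round, each of the following events has conditional probability at most $\eta$.

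- Some explosion fails to give a valid correction. This follows from Lemma 3 and a union bound over the $m$ trees.
- No tree explodes in step 1, although $\sum_s\rho(s)\Pr(|\Gamma_s|>L)>\delta/C$. This has probability at most $(1-\delta/C)^m$.
- In step 2, $|\hat u-\alpha r(s_0)|>\zeta$. This follows from Chebyshev's inequality.

With probability at least $1-\delta$, none of them ever occurs. In that case, whenever step 2 is reached, Proposition 1 and $\mu\le C\rho$ give $\alpha\ge1-\delta\ge1/2$.

If $\hat u<2\zeta$, then $r(s_0)<6\zeta<e^{-2\varepsilon}$. Hence $\Delta(s_0)<-\varepsilon$, and the correction $(\top,s_0)$ is valid. All corrections are thus valid, and the algorithm returns within $M+1$ rounds. When it returns, $\alpha r(s_0)\ge\zeta$. By Lemma 2, the sampler is $\delta$-accurate and makes at most $T^2/\zeta$ visits in expectation. Training uses at most $(M+1)m$ draws and $O(M(mL+m'T))$ visits. ∎

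**Proof of Corollary 1.** Put $\kappa=\min(\varepsilon/3,\delta/8)$. The outer procedure runs Algorithm 1 on the GSQL instance with parameters $4\varepsilon/3$ and $\delta/8$, and then draws one sample. By Theorem 1 and Markov's inequality, it can be stopped after a polynomial number $Q$ of visits and still be $3\delta/8$-accurate on every $4\varepsilon/3$-realizable instance.

When the outer procedure first visits a terminal state $x$, run Algorithm 1 with fresh randomness on the inverted MDP from $x$, with parameters $\varepsilon$ and $\min(\kappa,\delta/(4Q))$. Store its estimate $\tilde n(x)$, set to one if it returns nothing, and use the weight $\tilde p(x)/\tilde n(x)$. The total cost is the product of two polynomials.

For the analysis, draw the outcomes of the inner runs for all $x$ in advance. Let $\bar n(x)=\tilde n(x)$ if this is within a factor $e^\kappa$ of $n(x)$, and let $\bar n(x)=n(x)$ otherwise. Replacing $n$ by $\bar n$ changes each trajectory weight by a factor at most $e^\kappa$. The resulting instance is therefore $4\varepsilon/3$-realizable, and its trajectory law is within total variation distance $1-e^{-2\kappa}\le\delta/4$ of the maximum entropy GFN.

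The outer runs with $\tilde n$ and with $\bar n$ agree until they visit a state where the two differ. At each newly visited terminal state this has conditional probability at most $\delta/(4Q)$, because the inner runs are independent. The total error is at most $3\delta/8+\delta/4+\delta/4<\delta$. ∎

## C PROOFS FOR SECTION 4

**Proof of Theorem 4.** (a) We bound the spike number of the class of all linear functions on $\mathbb R^d$, following the rank argument of Alon (2009). Take a $3\varepsilon$-spike family of size $k$. We may assume $\log k>3\varepsilon$, since otherwise $k\le e^3$. For $i,j<k$, let
$$G_{ij}=\frac{(f_i-f_k)(z_j)}{(f_i-f_k)(z_i)}.$$
This matrix has rank at most $d$ and unit diagonal. Its other entries have absolute value at most $\beta=6\varepsilon/(\log k-3\varepsilon)$.

For an integer $1\le a\le d$, the entrywise $a$-th power of $G$ has rank at most
$$R=\binom{d+a-1}{a}\le(2ed/a)^a.$$
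Every real square matrix $X$ satisfies $(\operatorname{tr}X)^2\le\operatorname{rank}(X)\|X\|_F^2$. Applied to this power, the inequality gives
$$1\le\frac R{k-1}+R\beta^{2a}.$$
Hence either $k\le2R+1$, or $\beta\ge(2R)^{-1/(2a)}\ge\sqrt{a/(4ed)}$. In both cases,
$$\log k=O\big(a\log(2ed)+\varepsilon\sqrt{d/a}\big).$$
Choosing $a=\lceil(\varepsilon^2d/\log^2(2ed))^{1/3}\rceil$, which lies between $1$ and $d$, gives
$$\log\nu(3\varepsilon)=O\big(\log2d+(\varepsilon^2d\log2d)^{1/3}\big).$$

Run Algorithm 1 with this bound on $\nu$ and with the learner of Lemma 1(b). Check guarding with respect to all linear functions. This implies guarding with respect to $\mathcal F$, and Lemma 5 applies because the bound on $\nu$ was proved for the larger class. Each check is a linear program in $d$ variables with two constraints per core state. Each visit processes at most $A$ feature vectors. Theorem 1 now gives the claim.

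(b) Let $k=\lfloor\exp((\varepsilon^2d/4)^{1/3})\rfloor$, and draw $z_1,\dots,z_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the probability that some pair has $|\langle z_i,z_j\rangle|>\varepsilon/\log k$ is less than
$$k^2\exp\Big(-\frac{\varepsilon^2d}{2\log^2k}\Big)\le1.$$
Fix a choice with no such pair. The functions $f_i=(\log k)\langle z_i,\cdot\rangle$ lie in $\mathcal F$, and with $c_j=0$ they form an $\varepsilon$-spike family. The class is convex, and $D=\lfloor\log_2(\sqrt k-1)\rfloor$ is at most $H$. Theorem 2(b) gives $Q\ge(\sqrt k-1)/8-1$. ∎

**Proof of Proposition 2.** The first action chooses one of two copies of the binary tree of depth $D$. The next $D$ actions write a string $x\in\{0,1\}^D$ in that copy. A last action leads to a terminal state $x$ shared by both copies. The targets are
$$\tilde p(x)=1+2^D\mathbf 1\{x=x^*\},\qquad x^*\in\{0,1\}^D.$$

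A backward policy only specifies how each $\tilde p(x)$ is split between the two copies. Let $c=\log(2^D/(1-e^{-\varepsilon}))$, and write $\operatorname{dist}$ for the Hamming distance. Send the flow $2^De^{-c\operatorname{dist}(x,x^*)}$ through the first copy. The remaining flow lies in $[e^{-\varepsilon},1]$ for every $x$, and goes through the second copy.

In the second copy, the log-flow of a prefix of length $t$ is within $\varepsilon$ of $(D-t)\log2$. Use this value as its baseline, with feature zero. In the first copy, the log-flow of a prefix $y$ of length $t$ is
$$D\log2+(D-t)\log(1+e^{-c})-c\operatorname{dist}(y,x^*_{1:t}),$$
which is affine in $y$. Use baseline zero and the feature $(1,y,0,\dots,0)/\sqrt{D+1}$. At a terminal state use the baseline $\log\tilde p(x)$ and feature zero. The instance is then $\varepsilon$-realizable with the stated $d$ and $B$.

When the backward policy is not given, the only visits that depend on $x^*$ are those to the terminal state $x^*$ and to its two parents. Lemma 6 applies with these sets and the reference target $\tilde p\equiv1$. ∎
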